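# Optimal Approximation Factors for Online Clustering with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska and Monteleoni showed that online clustering with experts approximates the $k$-means cost of a stream within a factor $bW$, when an expert is a $b$-approximation algorithm run on a sliding window of $W$ points. We show that the optimal factor for such experts, with $k$ centers, is $\Theta(bk+(b-1)k\log(W/k))$. If the expert ends with one step of Lloyd's method, the optimal factor is $\Theta(bk)$, which does not depend on the window. We also give a deterministic polynomial-time expert that ignores arrival order, uses $k+q$ centers, and yields the factor $O(1+k/(q+1))$. With $2k$ centers, the factor is therefore an absolute constant for all $k$, all $W$ and all dimensions. No deterministic expert that ignores arrival order achieves this with $k$ centers.

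## 1 Introduction

A simple way to cluster a data stream is to rerun a batch algorithm on the most recent observations whenever a new one arrives. The guarantee of the batch algorithm concerns the total cost of the window. An online learner, however, is charged for the newest point, which may carry much of that cost.

Choromanska and Monteleoni [4] analyzed this situation. Their Online Clustering with Experts (OCE) algorithms combine $n$ batch algorithms, each run on the last $W$ points. If the data have norm at most $R$ and one expert is $b$-approximate, their main guarantee is

$$L_T(\mathrm{alg})\le \frac{\rho}{4R^2}\,OPT_T+2\ln n,\qquad \rho=bW, \tag{1}$$

where $OPT_T$ is the optimal $k$-means cost of the whole stream and $1/(4R^2)$ is the normalization of the loss. This bound deteriorates linearly as the experts are given more data.

We keep the algorithm, the loss and the additive term of (1), and prove the following factors (Theorem 1).

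| Assumption on one expert | Factor $\rho$ |
|---|---|
| $b$-approximate in expectation, any number of centers | $9bk\ln(eW/k)$ |
| $b$-approximate, at most $k$ centers | $O(bk+(b-1)k\ln(eW/k))$ |
| $b$-approximate, followed by one Lloyd step | $O(bk)$ |
| Ball-Means (Section 3), at most $k+q$ centers | $O(1+k/(q+1))$ |

The second and third rows are optimal up to absolute constants for all $b\ge1$, $k\ge3$ and $W\ge2k$ (Theorem 2). The first row is numerically smaller than $bW$ once $W\ge44k$. The constants in the other rows are explicit but large, and we have not optimized them.

### 1.1 Related work

We know of no earlier improvement of the factor in (1). Most later work follows Dasgupta's formulation [8], where centers are fixed before the next point is seen, and designs algorithms specifically for it. Cohen-Addad et al. [5] obtain $\tilde O(\sqrt T)$ regret in time exponential in $k$ and the dimension; see also [9]. Bhattacharjee et al. [3] give an efficient randomized algorithm with $O(k\log^6T)$ centers, which has a constant factor up to an additive term. Sliding-window algorithms such as [16] approximate the cost of the current window, and can serve as experts here.

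Several of our tools come from earlier work.

- Lemma 1 adapts the sensitivity argument of [12, 15]. Its online form is studied in [6].
- The ball selection in Ball-Means is that of Mettu and Plaxton [13], with a counting radius in the spirit of [2]. A variant is used for bicriteria clustering in [7]. Replacing a seed by the mean of a ball around it appears in [14].
- We use the farthest-first traversal of Gonzalez [10]. The first part of Lemma 5 is a weighted form of the fact that net hierarchies have linear size [11].
- A stream cycling through $k+1$ equidistant points is used in [3] to separate batch from predictive guarantees. Theorem 3 builds on that example.

The new ingredient is a property of a batch solution that we call balance. It holds for means of clusters and for means of greedily chosen balls. It lets us sum the losses over all distance scales without paying for the number of scales.

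## 2 Preliminaries

Data sets are finite multisets in $\mathbb R^d$, and $B(z,\varepsilon)$ is a closed Euclidean ball. We write
$$\Phi_X(C)=\sum_{x\in X}\operatorname{dist}(x,C)^2,\qquad OPT(X)=\min_{|C|\le k}\Phi_X(C).$$

**Definition 1.** A batch algorithm is *$b$-approximate*, for $b\ge 1$, if its output $C$ always satisfies $\Phi_X(C)\le b\,OPT(X)$. It is *$b$-approximate in expectation* if $\mathbb E\,\Phi_X(C)\le b\,OPT(X)$. It is *order-oblivious* if its output depends only on the multiset $X$.

A *Lloyd step* assigns each point of $X$ to a nearest center and returns the means of the nonempty parts.

A *farthest-first traversal* lists the distinct points of a finite set as $z_1,z_2,\dots$, each as far as possible from its predecessors. Its radii are $\gamma_1=\infty$ and $\gamma_j=\operatorname{dist}(z_j,\{z_1,\dots,z_{j-1}\})$. The radii are nonincreasing, and every point of the set is within $\gamma_j$ of $\{z_1,\dots,z_{j-1}\}$.

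The stream $x_1,\dots,x_T$ is arbitrary. When experts are randomized, it is fixed in advance. We write $OPT_T$ for its optimal cost. The window at time $t$ is $X_t=(x_{\max(1,t-W+1)},\dots,x_t)$, where $W\ge k$. Set
$$\lambda=k\ln(eW/k).$$
The logarithm is concave, and $u\ln(eW/u)$ increases on $(0,W]$. Hence any list of at most $k$ positive integers $m_j$ with sum at most $W$ satisfies
$$\sum_j\ln(em_j)\le\lambda. \tag{2}$$

## 3 Algorithms

### 3.1 Online clustering with experts

We recall the protocol of [4]. At time $t$, expert $i$ clusters $X_t$ and reports its center $c_t^i$ nearest to $x_t$. All points and reported centers have norm at most $R$. The learner holds a distribution $p_t$ over the $n$ experts and outputs $\mathrm{clust}(t)=\sum_ip_t(i)c_t^i$. With $L(x,c)=\|x-c\|^2/(4R^2)$, the cumulative losses are
$$L_T(\mathrm{alg})=\sum_{t=1}^T L(x_t,\mathrm{clust}(t)),\qquad L_T(a_i)=\sum_{t=1}^T L(x_t,c_t^i).$$

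Static-Expert OCE starts from the uniform distribution and sets $p_{t+1}(i)\propto p_t(i)e^{-L(x_t,c_t^i)/2}$. By [4, Theorem 2], on every sequence of points and reported centers,
$$L_T(\mathrm{alg})\le \min_i L_T(a_i)+2\ln n. \tag{3}$$
The Fixed-Share and Learn-$\alpha$ variants use other rules for $p_t$.

### 3.2 The Ball-Means expert

An expert that knows which point is newest could place a center on it. A small factor for a particular expert is therefore of interest only if the expert does not use this information. The following expert breaks all ties lexicographically, including the choice of the first point of the traversal, so it is order-oblivious.

**Algorithm 1: Ball-Means.** The input is $X$ and integers $k\ge1$, $q\ge0$.

1. If $X$ has at most $k$ distinct points, return them.
2. Let $\gamma$ be the $(k+1)$-st radius of a farthest-first traversal of $X$. Set $\theta=\gamma^2/(2(q+1))$.
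3. For each $x\in X$, let $\operatorname{rad}(x)=\min\{s>0: s^2\,|X\cap B(x,s)|\ge\theta\}$.
4. Scan $X$ by nondecreasing $\operatorname{rad}$. Select $x$ if $\|x-v\|>4\operatorname{rad}(x)$ for every previously selected $v$.
5. If more than $k+q$ points were selected, discard them, double $\theta$ and go to step 3. Otherwise return the means of the sets $X\cap B(v,\operatorname{rad}(v))$ over all selected $v$.

## 4 Performance guarantees

### 4.1 Approximation bounds

By (3), it suffices to bound $\sum_t\operatorname{dist}(x_t,C_t)^2$, where $C_t$ is the output of one expert on $X_t$. Our first bound uses only the cost of $C_t$.

**Lemma 1.** *If $\mathbb E\,\Phi_{X_t}(C_t)\le b\,OPT(X_t)$ for all $t$, then $\mathbb E\sum_t\operatorname{dist}(x_t,C_t)^2\le9b\lambda\,OPT_T$.*

*Proof.* Fix optimal centers for the whole stream. Let $z_t$ be one nearest to $x_t$, and let $r_t=\|x_t-z_t\|$. Let $F_t$ be the sum of $r_s^2$ over the window at time $t$, so that $OPT(X_t)\le F_t$. Let $m_t\ge1$ count the indices $s$ in this window with $z_s=z_t$.

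Each such $s$ satisfies $\operatorname{dist}(x_t,C_t)\le r_t+r_s+\operatorname{dist}(x_s,C_t)$. Squaring and averaging over these $s$ gives
$$\mathbb E\operatorname{dist}(x_t,C_t)^2\le3r_t^2+3(1+b)F_t/m_t .$$
Next,
$$\sum_t\frac{F_t}{m_t}=\sum_s r_s^2\sum_{t=s}^{\min(T,s+W-1)}\frac1{m_t}.$$
In the inner sum, the $i$-th time with a given value of $z_t$ has $m_t\ge i$. Since $\sum_{i\le m}1/i\le\ln(em)$, the inner sum is at most $\lambda$ by (2). The total is at most $(3+3(1+b)\lambda)OPT_T\le9b\lambda\,OPT_T$. □

To remove the logarithm we need more information about $C_t$. A cost bound says that a ball of radius $\varepsilon$, several radii away from all centers, holds $O(\Phi_X(C)/\varepsilon^2)$ points. The next definition asks for a better count when few other points lie near the ball. For $0<\varepsilon\le h\le\infty$, with $\varepsilon$ finite, put
$$A_X(z,\varepsilon,h)=\sum_{y\in X:\ \varepsilon<\|y-z\|<h}\|y-z\|.$$

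**Definition 2.** A set $C$ is *$(f,\eta)$-balanced* for $X$ if, for all such $\varepsilon,h$ and all $z\in\mathbb R^d$ with $\operatorname{dist}(z,C)\ge12\varepsilon$,
$$|X\cap B(z,\varepsilon)|\le\frac f{\varepsilon h}+\Big\lfloor\frac\eta{\varepsilon^2}\Big\rfloor+\frac{A_X(z,\varepsilon,h)}{4\varepsilon}. \tag{4}$$

Here $f/\infty=0$. Balance is preserved when $f$ or $\eta$ increases. The next three lemmas are proved in the Appendix.

**Lemma 2.** *Partition $X$ into nonempty parts $P$ with means $\mu_P$, and choose $c_P\in C$ for each part. Then $C$ is $(f,\eta)$-balanced for $X$, where*
$$f=\sum_P\sum_{y\in P}\|y-\mu_P\|^2,\qquad \eta=\sum_P|P|\,\|c_P-\mu_P\|^2.$$

**Lemma 3.** *For $|X|\le W$, Ball-Means uses $O(W^2(d+\log W))$ arithmetic operations and returns at most $k+q$ centers. Its output is $\big(\frac{6}{q+1}OPT(X),\,0\big)$-balanced for $X$.*

**Lemma 4.** *Let $\kappa,\tau\ge0$. If $C_t$ is $(\kappa\,OPT(X_t),\,\tau\,OPT(X_t))$-balanced for $X_t$ at every time $t$, then*
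$$\sum_{t=1}^T\operatorname{dist}(x_t,C_t)^2\le K\,(3+8\kappa k+\tau\lambda)\,OPT_T,\qquad K=2704.$$

We can now state the main result.

**Theorem 1.** *On every stream, Static-Expert OCE satisfies*
$$L_T(\mathrm{alg})\le\frac{\rho}{4R^2}\,OPT_T+2\ln n$$
*in each of the following cases.*

*(i) Some expert is $b$-approximate in expectation, and $\rho=9bk\ln(eW/k)$. Here the bound is on the expected loss.*

*(ii) Some expert is $b$-approximate with at most $k$ centers, and $\rho=K\big(3+8bk+(b-1)k\ln(eW/k)\big)$.*

*(iii) Some expert is a $b$-approximate algorithm followed by a Lloyd step, and $\rho=K(3+8bk)$.*

*(iv) Some expert is Ball-Means with parameter $q$, and $\rho=K\big(3+48k/(q+1)\big)$.*

*Proof.* We bound the loss of the named expert and apply (3). Case (i) is Lemma 1.

For (ii), partition $X_t$ by nearest center, and let $c_P$ be the center of part $P$. The quantities in Lemma 2 satisfy
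$$f+\eta=\Phi_{X_t}(C_t)\le b\,OPT(X_t).$$
There are at most $k$ parts, so $f\ge OPT(X_t)$, and thus $\eta\le(b-1)OPT(X_t)$. Apply Lemma 4 with $\kappa=b$ and $\tau=b-1$.

For (iii), use the partition formed by the Lloyd step, with $c_P=\mu_P$. Then $f\le b\,OPT(X_t)$ and $\eta=0$, so Lemma 4 applies with $\kappa=b$ and $\tau=0$.

Case (iv) follows from Lemmas 3 and 4. □

Thus adding Ball-Means with $q=k$ to any pool of experts gives a constant factor, while (3) continues to hold against the other experts. If all experts are good, the additive term can be dropped.

**Corollary 1.** *Suppose all experts are deterministic and satisfy the same case of Theorem 1. Then $L_T(\mathrm{alg})\le\rho\,OPT_T/(4R^2)$ for every choice of the distributions $p_t$, including those of Fixed-Share and Learn-$\alpha$.*

*Proof.* By convexity, $L(x_t,\mathrm{clust}(t))\le\max_iL(x_t,c_t^i)$. Let $C_t$ be the output of an expert attaining the maximum. Lemmas 1 and 4 constrain each time separately, so they apply to this sequence. □

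The next two corollaries are proved in Section A.4. The first extends case (iii) to algorithms whose guarantee holds only in expectation.

**Corollary 2.** *Suppose an expert makes two independent runs of an algorithm that is $b$-approximate in expectation, keeps the cheaper output, and applies a Lloyd step. Then the bound of Theorem 1 holds in expectation with $\rho=K(4+32bk)$.*

The $k$-means++ seeding is $8(\ln k+2)$-approximate in expectation [1]. Corollary 2 turns it into an expert with $k$ centers and factor $O(k\log k)$, for every $W$.

The second corollary shows that the factors do not rely on the expert having seen $x_t$.

**Corollary 3.** *In cases (ii)–(iv), if all centers of the expert have norm at most $R$, then*
$$\sum_{t=2}^T\operatorname{dist}(x_t,C_{t-1})^2\le\rho\,OPT_T+22kR^2\lceil T/W\rceil .$$

### 4.2 Lower bounds

Consider a stream that repeats a finite sequence $Q$ with $OPT(Q)>0$. We say that it *forces the factor* $\rho_0$ if the sum of $\|x_t-\mathrm{clust}(t)\|^2$ over each period after the first is at least $\rho_0\,OPT(Q)$. The optimal cost of $j$ periods is $j\,OPT(Q)$. Such a stream therefore rules out (1) for every $\rho<\rho_0$, even with an additive term $o(T)$. The proofs of the following results are in Sections A.5 and A.6.

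**Theorem 2.** *Let $b\ge1$, $k\ge3$ and $W\ge2k$. For each value $\rho_0$ below, there are a deterministic $b$-approximate algorithm with at most $k$ centers, and a stream, that force the factor $\rho_0$ when all experts run this algorithm.*

*(a) $\rho_0=b(k-1)/2$. This remains true if the algorithm is followed by Lloyd steps.*

*(b) $\rho_0=(b-1)(k-1)\sum_{m=2}^{\lfloor W/k\rfloor}1/m$.*

The larger of these values is $\Omega(bk+(b-1)k\ln(eW/k))$. Hence cases (ii) and (iii) of Theorem 1 are optimal up to absolute constants.

The experts in Theorem 2 are chosen adversarially and use the order of the window, as the hypothesis of (1) permits. For fixed $b$, the linear dependence on $k$ holds for every choice of experts with $k$ centers.

**Theorem 3.** *Let $k\ge2$ and $W\ge35bk$. One stream in $\mathbb R^{k+1}$ forces the factor $k/(121b)$ for every pool of $b$-approximate experts with at most $k$ centers each, and every choice of the distributions $p_t$.*

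**Corollary 4.** *Let $k\ge2$ and $W\ge35k^{3/2}$. Suppose a deterministic order-oblivious expert with at most $k$ centers satisfies $\sum_{t\le T}\operatorname{dist}(x_t,C_t)^2\le\rho\,OPT_T+o(T)$ on every bounded stream in $\mathbb R^{k+1}$. Then $\rho\ge\sqrt k/11$.*

So deterministic order-oblivious experts need extra centers to reach a constant factor. We do not know whether the trade-off $1+k/(q+1)$ is the best possible for such experts.

## A Additional proofs

We begin with the geometric lemma behind Lemma 4. Let $Z$ be a nonempty set of at most $k$ points, with farthest-first traversal $z_1,z_2,\dots$ and radii $\gamma_j$. A *scale* is a number $\varepsilon\in\{2^i:i\in\mathbb Z\}$. Define
$$N_\varepsilon=\{z_j:\gamma_j>\varepsilon/2\}.$$
These sets shrink as $\varepsilon$ grows. Points of $N_\varepsilon$ are more than $\varepsilon/2$ apart, and every point of $Z$ is within $\varepsilon/2$ of $N_\varepsilon$. For $z\in N_\varepsilon$ let
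$$h(z,\varepsilon)=\max\big\{\varepsilon,\ \tfrac12\operatorname{dist}(z,N_\varepsilon\setminus\{z\})\big\},$$
which is infinite if $N_\varepsilon=\{z\}$. Given a multiset $Y$, write $A(z,\varepsilon)=A_Y(z,\varepsilon,h(z,\varepsilon))$.

**Lemma 5.** *With sums over all scales $\varepsilon$ and all $z\in N_\varepsilon$,*
$$\sum_{\varepsilon,z}\frac{\varepsilon}{h(z,\varepsilon)}\le16k,\qquad \sum_{\varepsilon,z}\varepsilon\,A(z,\varepsilon)\le8\,\Phi_Y(Z).$$

*Proof.* For an integer $i\ge0$, let $J_i$ be the number of pairs $(z,\varepsilon)$ with $h(z,\varepsilon)\le2^i\varepsilon$. Fix $\varepsilon$ and put $\varepsilon'=2^{i+3}\varepsilon$.

Each counted $z$ has a neighbor in $N_\varepsilon\setminus\{z\}$ within distance $2^{i+1}\varepsilon$. Points of $N_{\varepsilon'}$ are more than $2^{i+2}\varepsilon$ apart. So the counted points that lie in $N_{\varepsilon'}$ have distinct neighbors, all outside $N_{\varepsilon'}$. Hence at most $2|N_\varepsilon\setminus N_{\varepsilon'}|$ points are counted at scale $\varepsilon$.

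A point $z_j$ lies in $N_\varepsilon\setminus N_{\varepsilon'}$ only if $2^{-i-2}\gamma_j\le\varepsilon<2\gamma_j$. This holds for at most $i+3$ scales, so $J_i\le2(i+3)k$.

For every $h\ge\varepsilon$ we have $\varepsilon/h\le\sum_{i\ge0:\,h\le2^i\varepsilon}2^{-i}$. The first sum in the lemma is therefore at most
$$\sum_{i\ge0}2^{-i}J_i\le2k\sum_{i\ge0}(i+3)2^{-i}=16k.$$

For the second sum, suppose $y$ contributes to $A(z,\varepsilon)$, and let $r=\operatorname{dist}(y,Z)$. Then $\varepsilon<\|y-z\|<\frac12\operatorname{dist}(z,N_\varepsilon\setminus\{z\})$, so $z$ is the unique point of $N_\varepsilon$ nearest to $y$. In particular, $y$ contributes at most once per scale. Also $\|y-z\|\le r+\varepsilon/2$, which gives $\varepsilon<\|y-z\|<2r$. The total contribution of $y$ is at most $2r\sum_{\varepsilon<2r}\varepsilon\le8r^2$. □

### A.1 Proof of Lemma 2

*Proof.* Fix $z,\varepsilon,h$ as in Definition 2. The parts with $\|c_P-\mu_P\|>\varepsilon$ contain at most $\lfloor\eta/\varepsilon^2\rfloor$ points in total.

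Let $P$ be any other part. Then $D=\|\mu_P-z\|\ge11\varepsilon$. Write $m_P=|P\cap B(z,\varepsilon)|$ and $f_P=\sum_{y\in P}\|y-\mu_P\|^2$. We claim that
$$m_P(D-\varepsilon)\le A_P(z,\varepsilon,h)+4f_P/h. \tag{5}$$

If $D>h/2$, then $D-\varepsilon>h/4$, and (5) follows from $f_P\ge m_P(D-\varepsilon)^2$.

If $D\le h/2$, let $u=(\mu_P-z)/D$. The numbers
$$\langle y-\mu_P,u\rangle=\langle y-z,u\rangle-D,\qquad y\in P,$$
sum to zero. We bound them according to the position of $y$.

- If $\|y-z\|\le\varepsilon$, the number is at most $-(D-\varepsilon)$.
- If $\varepsilon<\|y-z\|<h$, it is at most $\|y-z\|$.
- If $\|y-z\|\ge h$, then $\|y-\mu_P\|\ge h/2$, so it is at most $\|y-\mu_P\|\le2\|y-\mu_P\|^2/h$.

Adding these bounds proves (5).

Since $D-\varepsilon\ge4\varepsilon$, we get $m_P\le f_P/(\varepsilon h)+A_P(z,\varepsilon,h)/(4\varepsilon)$. Summing over the parts gives (4). □

### A.2 Proof of Lemma 3

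*Proof.* If the algorithm returns in step 1, the left side of (4) is zero. Assume it does not.

*The final value of $\theta$.* The first $k+1$ points of the traversal are at least $\gamma$ apart, and two of them share a nearest optimal center. The first $k$ points cover $X$ within distance $\gamma$. Thus
$$\gamma^2/2\le OPT(X)\le W\gamma^2,$$
and initially $\theta\le OPT(X)/(q+1)$.

The selection rule makes the balls $B(v,2\operatorname{rad}(v))$ around selected points disjoint. If more than $k+q$ points are selected, at least $q+1$ of these balls contain no center of a fixed optimal solution. For each such $v$, the points in $B(v,\operatorname{rad}(v))$ contribute at least
$$\operatorname{rad}(v)^2\,|X\cap B(v,\operatorname{rad}(v))|\ge\theta$$
to $OPT(X)$. So $\theta$ is doubled only when $\theta\le OPT(X)/(q+1)$. The algorithm stops after at most $\log_2(4W)$ doublings, with $\theta\le2\,OPT(X)/(q+1)$.

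*Running time.* We compute and sort the pairwise distances once. If $d_j(x)$ is the $j$-th smallest distance from $x$ to a point of $X$, counting $x$ itself, then $\operatorname{rad}(x)^2=\min_j\max\{d_j(x)^2,\theta/j\}$. Each pass through steps 3 and 4 thus takes $O(W^2)$ operations. The final means take $O(W^2d)$.

*Balance.* It remains to show that the output $C$ is $(3\theta,0)$-balanced. Fix $z,\varepsilon,h$ as in Definition 2. Suppose $m=|X\cap B(z,\varepsilon)|\ge1$, and pick $x\in X\cap B(z,\varepsilon)$.

Some selected $v$, possibly $x$ itself, has $\operatorname{rad}(v)\le\operatorname{rad}(x)$ and $\|v-x\|\le4\operatorname{rad}(x)$. The set $P=X\cap B(v,\operatorname{rad}(v))$ lies within distance $\varepsilon+5\operatorname{rad}(x)$ of $z$, and so does its mean. This mean belongs to $C$, so $12\varepsilon\le\varepsilon+5\operatorname{rad}(x)$. Hence $\operatorname{rad}(x)>2\varepsilon$.

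Put $\sigma=\sqrt{\theta/m}$. The ball $B(x,2\varepsilon)$ holds at least $m$ points, so $\operatorname{rad}(x)\le\max\{2\varepsilon,\sigma\}$. It follows that
$$2\varepsilon<\operatorname{rad}(x)\le\sigma.$$

If $h\le6\sigma$, then $\varepsilon h\le3\sigma^2$, and $m=\theta/\sigma^2\le3\theta/(\varepsilon h)$.

If $h>6\sigma$, every point of $P$ is at distance less than $h$ from $z$. Using again that the mean of $P$ is in $C$,
$$12\varepsilon|P|\le\Big\|\sum_{y\in P}(y-z)\Big\|\le\varepsilon|P|+A_X(z,\varepsilon,h).$$
Also $|P|\ge\theta/\operatorname{rad}(v)^2\ge m$. Thus $m\le A_X(z,\varepsilon,h)/(11\varepsilon)$. In both cases (4) holds. □

### A.3 Proof of Lemma 4

*Proof.* Divide time into consecutive blocks of length $W$, the last possibly shorter. Fix a block $I$. Let $Y$ consist of the points that arrive in $I$ or in the preceding block, if there is one. Let $Z$ be optimal for $Y$, and let $F=OPT(Y)$. Each stream point belongs to at most two such multisets $Y$, so
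$$\sum_{\text{blocks}}F\le2\,OPT_T. \tag{6}$$

For $t\in I$, the window $X_t$ is contained in $Y$ and contains all points of the block up to time $t$. In particular $OPT(X_t)\le F$, so $C_t$ is $(\kappa F,\tau F)$-balanced for $X_t$. We use the notation of Lemma 5 for this $Z$ and $Y$.

*Assigning times to scales.* Consider $t\in I$ with $\delta_t=\operatorname{dist}(x_t,C_t)>0$. Let $\varepsilon$ be the scale with $13\varepsilon\le\delta_t<26\varepsilon$.

If $\operatorname{dist}(x_t,Z)>\varepsilon/2$, then $\delta_t<52\operatorname{dist}(x_t,Z)$. These times contribute at most $2704F$ to $\sum_{t\in I}\delta_t^2$.

Otherwise, choose $z\in N_\varepsilon$ with $\|x_t-z\|\le\varepsilon$, and *assign* $t$ to the pair $(z,\varepsilon)$. Note that $\operatorname{dist}(z,C_t)\ge12\varepsilon$. If $m(z,\varepsilon)$ denotes the number of times assigned to $(z,\varepsilon)$, then
$$\sum_{t\in I}\delta_t^2\le2704F+676\sum_{\varepsilon,z}\varepsilon^2m(z,\varepsilon). \tag{7}$$

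*One pair.* At the last time $t$ assigned to $(z,\varepsilon)$, all $m(z,\varepsilon)$ assigned points lie in $X_t\cap B(z,\varepsilon)$. Apply (4) at this time with $h=h(z,\varepsilon)$, and use $X_t\subseteq Y$. This gives
$$\varepsilon^2m(z,\varepsilon)\le\kappa F\frac{\varepsilon}{h(z,\varepsilon)}+\frac{\varepsilon A(z,\varepsilon)}4+\varepsilon^2\min\Big\{m(z,\varepsilon),\Big\lfloor\frac{\tau F}{\varepsilon^2}\Big\rfloor\Big\}. \tag{8}$$
The minimum may be inserted because (8) is trivial when the minimum equals $m(z,\varepsilon)$.

*All pairs.* By Lemma 5, the first two terms of (8) sum to at most $16\kappa kF+2F$.

For the last term, fix $z$ with $m_z=\sum_\varepsilon m(z,\varepsilon)\ge1$. Scales with $\varepsilon^2>\tau F$ contribute nothing. Scales with $\varepsilon^2\le\tau F/m_z$ contribute at most $\tau F$ together. At most $1+\log_4m_z$ scales remain, and each contributes at most $\tau F$. The total for $z$ is at most $2\tau F\ln(em_z)$. Since $\sum_zm_z\le W$, inequality (2) bounds the total over all $z$ by $2\tau\lambda F$.

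Substituting into (7) gives
$$\sum_{t\in I}\delta_t^2\le1352\,(3+8\kappa k+\tau\lambda)F,$$
and (6) completes the proof. □

### A.4 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* We use the construction of Section A.3. The sets $Y$, $Z$ and $N_\varepsilon$ are not random. Let $\phi_t$ be the cost of the cheaper run at time $t\in I$. By Lemma 2, $C_t$ is $(\phi_t,0)$-balanced. Markov's inequality and independence give $\Pr(\phi_t>s)\le(bF/s)^2$ for $s>0$.

Fix $(z,\varepsilon)$ and abbreviate $h=h(z,\varepsilon)$ and $A=A(z,\varepsilon)$. List the times $t\in I$ with $x_t\in B(z,\varepsilon)$ in increasing order. This list is not random. If its $j$-th entry $t$ is assigned to $(z,\varepsilon)$, then (4) gives
$$j\le\frac{\phi_t}{\varepsilon h}+\frac{A}{4\varepsilon}.$$
So either $j\le A/(2\varepsilon)$ or $\phi_t>j\varepsilon h/2$. With $w=2bF/(\varepsilon h)$, we obtain
$$\mathbb E\,m(z,\varepsilon)\le\frac A{2\varepsilon}+\sum_{j\ge1}\min\{1,w^2/j^2\}\le\frac A{2\varepsilon}+2w,$$
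where the sum is bounded by the integral over $(0,\infty)$.

By Lemma 5, $\mathbb E\sum_{\varepsilon,z}\varepsilon^2m(z,\varepsilon)\le4F+64bkF$. The claim follows from (7), (6) and (3). □

*Proof of Corollary 3.* Repeat Section A.3 with $\delta_t=\operatorname{dist}(x_t,C_{t-1})$ for $t\ge2$. For $t\in I$, the window $X_{t-1}$ is still contained in $Y$. At the last time $t$ assigned to a pair, it contains all assigned points except the last. So (8) holds with an extra $\varepsilon^2$ on the right for each pair with $m(z,\varepsilon)\ge1$.

Since $\delta_t\le2R$, these pairs have $\varepsilon\le2R/13$. The extra cost in (7) is at most
$$676\,k\cdot\tfrac43(2R/13)^2\le22kR^2$$
for each of the $\lceil T/W\rceil$ blocks. □

### A.5 Proof of Theorem 2

*Proof.* In both constructions, the algorithm returns an optimal solution on every window for which no other output is specified.

*(a)* Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $w=W-k$. One period has length $W$ and consists of

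- the points $\sqrt b\,e_1,\dots,\sqrt b\,e_{k-1}$;
- $w$ copies of $y=2\sqrt b\,e_k$;
- one copy of $y'=y+\sqrt{1+1/w}\;e_k$.

Every full window equals the period as a multiset. It has $k+1$ distinct locations, so in any solution with $k$ centers two locations share a nearest center. The least cost of serving the copies of $y$ and $y'$ from one center is $\frac w{w+1}(1+\frac1w)=1$. Any other two locations have squared distance at least $2b$, so serving them from one center costs at least $b$. The optimal cost is therefore $1$.

When the newest point of such a window is $\sqrt b\,e_j$ with $j\le k-1$, choose $j'\le k-1$ different from $j$. The algorithm returns the midpoint of $\sqrt b\,e_j$ and $\sqrt b\,e_{j'}$, together with the other $k-1$ locations. This solution has cost $b$ and is unchanged by a Lloyd step. Its squared distance to the newest point is $b/2$. This happens $k-1$ times in each period after the first.

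*(b)* We work on the line. Let $M=\lfloor W/k\rfloor\ge2$ and $\Delta=4\sqrt b$. One period consists, in order, of

- the points $-1,1,\Delta,2\Delta,\dots,(k-1)\Delta$;
- $M-1$ further copies of each of $\Delta,\dots,(k-1)\Delta$;
- $W$ copies of $0$.

The first two groups have $2+(k-1)M\le W$ points in total.

Consider the window when the $m$-th copy of $j\Delta$ in a period arrives, where $1\le j\le k-1$ and $2\le m\le M$. It contains the first group, exactly $m$ copies of $j\Delta$, and no nonzero point of an earlier period. The first group has $k+1$ points at mutual distance at least $2$, so the optimal cost of the window is at least $2$. The centers $0,\Delta,\dots,(k-1)\Delta$ attain this cost. The same argument shows that one period has optimal cost $2$.

On this window, the algorithm returns these centers with $j\Delta$ moved right by $\sqrt{2(b-1)/m}\le\Delta/4$. The cost is $2+2(b-1)=2b$, and the squared distance to the newest point is $2(b-1)/m$. Summing over $j$ and $m$, and dividing by $2$, gives the stated factor. □

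### A.6 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $M=\lfloor W/k\rfloor\ge34b$. One period consists of a run of $M$ copies of each of $e_1,\dots,e_k$, followed by a run of $W-(k-1)M\ge M$ copies of $e_{k+1}$. Its length is $W+M$. Its optimal cost is positive. It is at most $M$, since we may serve $e_1$ and $e_2$ from their midpoint.

Consider a period after the first, an index $j\le k$, and the arrival of the $m$-th copy of $e_j$, where $m\le M/(34b)$. As a multiset, the window is one period with the next $M$ points removed. So it has $m$ copies of $e_j$ and at least $M-m$ copies of every other $e_i$.

Placing centers at these other $e_i$ costs $2m$. Every expert therefore has cost at most
$$2bm\le M/17<(M-m)/16.$$
Hence each expert has a center within distance $1/4$ of each $e_i$ with $i\ne j$. These $k$ balls are disjoint, so they contain all of its centers.

Every reported center thus has $j$-th coordinate at most $1/4$, and so does $\mathrm{clust}(t)$. This gives $\|x_t-\mathrm{clust}(t)\|^2\ge9/16$. The total over the period is at least
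$$\frac9{16}\,k\Big\lfloor\frac M{34b}\Big\rfloor\ge\frac{9kM}{16\cdot68\,b}\ge\frac{k}{121b}\,M.\qquad\square$$

*Proof of Corollary 4.* Repeat any sequence $X$ of $W$ points. The expert returns the same set $C$ on every full window, so it pays $\Phi_X(C)$ in each period after the first. Letting $T\to\infty$ gives $\Phi_X(C)\le\rho\,OPT(X)$. Thus the expert is $\rho$-approximate on full windows, and in particular $\rho\ge1$.

The proof of Theorem 3 uses only full windows. If $\rho\le\sqrt k$, it applies with $b=\rho$ and yields $\rho\ge k/(121\rho)$. In either case, $\rho\ge\sqrt k/11$. □
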